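# Memoryless Lipschitz feedback under arbitrarily long input delays: plants with real, independently actuated unstable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear static feedback can stabilize an exponentially unstable plant only if the input delay is short enough. We show that this limitation does not extend to nonlinear static feedback. We consider linear plants with two or more real, independently actuated modes, all other modes being stable. For every known constant delay we construct a time-invariant, memoryless, globally Lipschitz state feedback which makes the origin globally exponentially stable. If the plant has no other modes, the decay rate can be assigned at will. With a sufficiently dense logarithmic quantizer, the same feedback gives semi-global practical stability with an exponential transient. It also locally stabilizes nonlinear plants with such a linearization.

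## 1 Introduction

A memoryless feedback computes the control from the present value of the state. When the control reaches the plant after a delay, such a feedback knows nothing of the commands which are still in the channel. How long a delay it can tolerate is a basic question in control over networks.

The paper [2] has studied this question for nonlinear systems whose input passes through a hysteretic version of the logarithmic quantizer of [3]. Using the Lyapunov-Krasowskii functionals of [14], it proves semi-global practical stability when the delay is below an explicit bound. Razumikhin-type conditions of the same nature are found in [18], [11]. Arbitrarily long delays are known to be admissible for certain feedforward systems ([15]) and for stabilizable linear systems without exponentially unstable modes ([12]).

Exponential instability changes the picture. The plant $\dot x=ax+u(t-\tau)$, $a>0$, admits a stabilizing linear gain only if $a\tau<1$ ([5]). The inverted pendulum has a similar critical delay ([17]), and so have relay controllers ([4]). Memory is therefore commonly regarded as necessary for such plants (see for instance [19], Remark 2). Predictors supply it by storing the past input ([1], [9]). They have been combined with quantizers in [8] and with homogeneous feedback in [16]. The act-and-wait method of [6] uses an external clock instead.

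The aim of this paper is to show that, for a class of exponentially unstable plants, neither memory nor a clock is needed, whatever the delay. The feedback is a globally Lipschitz function of the state, and exponential stability holds for all initial functions. The class consists of the plants with at least two real, independently actuated modes and no other unstable or marginal mode. Single-input plants, which are those of [2], enter it only after a fixed filter is added at the actuator. Unlike [2], we also need the quantizer to be dense.

We borrow from [6] the idea of letting the channel empty and then sending one pulse which cancels the state. What is new is that the state itself times the pulse, and that the timing recovers from any initial content of the channel. The analysis separates slowly and rapidly oscillating solutions, a distinction familiar from [13] and [4], although no result of those papers is used.

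Section 2 formulates the problem. Section 3 contains the assumptions, the results and two examples. The main result is proved in Section 4, and Section 5 concludes.

**Notation, definitions**

- $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$.
- $|\cdot|$ is the Euclidean norm. For a given delay $\tau$, $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$, and $\|x_t\|=\max_s|x_t(s)|$.
- A map $z$ is *homogeneous* if $z(\lambda x)=\lambda z(x)$ for all $\lambda\ge0$.
- Differential inequalities for Lipschitz functions are understood almost everywhere.

## 2 Problem formulation

### 2.1 Time-delay systems

We consider
$$\dot x(t)=Ax(t)+Bz(x(t-\tau))+w(t),\qquad x_0=\varphi\in C([-\tau,0],\mathbb R^n),\tag{1}$$
where $B\in\mathbb R^{n\times n_u}$, $\tau>0$ is known, $z$ is to be designed and $w$ is a measurable perturbation. Solutions are obtained by the method of steps.

### 2.2 Quantizers

Let $0<\delta<1$, $u_0>0$ and $u_j=\big(\frac{1-\delta}{1+\delta}\big)^ju_0$. Let $\Psi$ be the quantizer with hysteresis of [2] with parameters $\delta,u_0,j$. We need only two of its properties. Its output is piecewise constant when its input is continuous, and
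$$|\Psi(u)-u|\le\delta|u|+u_j\qquad\text{for }|u|\le u_0.\tag{2}$$
It acts on vectors componentwise. The quantized nonlinear system is
$$\dot x(t)=f(x(t))+g(x(t))\Psi(z(x(t-\tau))).\tag{3}$$
Here $f,g$ are locally Lipschitz, $f(0)=0$, $f$ is differentiable at $0$ with derivative $A$, and $g(0)=B$.

### 2.3 Problem formulation

**Definition 1.** The pair $(A,B)$ is *stabilizable with rate $\alpha>0$ by memoryless feedback under the delay $\tau$* if there are a globally Lipschitz map $z$ and a number $M$ such that every solution of (1) with $w=0$ satisfies $|x(t)|\le Me^{-\alpha t}\|\varphi\|$ for $t\ge0$.

**Remark 1.** The difficulty lies in the word "every". Suppose a pulse is sent whenever the state crosses some region. An unfavourable initial function fills the channel with pieces of pulses. On arrival these may bring the state back to the region and so generate further pieces. The design must prevent such a regime from sustaining itself.

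## 3 Standing assumptions and main result

### 3.1 Basic assumptions

We assume that there are an integer $d\ge2$ and matrices $L\in\mathbb R^{d\times n}$, $A_0\in\mathbb R^{d\times d}$ with $LA=A_0L$ and the following properties.

**(A1)** The eigenvalues of $A_0$ are real.

**(A2)** The matrix $LB$ has rank $d$.

**(A3)** The restriction of $A$ to $\ker L$ is Hurwitz.

We denote by $-\alpha^*$ the largest real part of an eigenvalue of this restriction, and set $\alpha^*=\infty$ if $d=n$.

### 3.2 Comments on the assumptions

- *Fully actuated plants.* If $n\ge2$, $\operatorname{rank}B=n$ and $A$ has real spectrum, take $L=I$. Jordan blocks are allowed, and the eigenvalues may be arbitrarily large.

- *One unstable pole.* The matrix $A_0$ may have negative eigenvalues. A plant with a single unstable pole is thus covered if it has one more real mode and the two are independently actuated.

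- *Filters at the actuator.* Let $(A,B)$ be stabilizable, with any number of inputs. Suppose that its $r\ge1$ eigenvalues in the closed right half-plane are real. Let $\dot x_u=A_ux_u+B_uu$ be the corresponding controllable subsystem. Put $N=\max\{r,2\}$ and drive the plant by
$$u=\zeta_1+\dots+\zeta_N,\qquad\dot\zeta_l(t)=-l\zeta_l(t)+\tilde u_l(t-\tau).$$
With $B_l=(A_u+lI)^{-1}B_u$, the variable $\xi=x_u+\sum B_l\zeta_l$ satisfies $\dot\xi=A_u\xi+\sum B_l\tilde u_l(t-\tau)$. The polynomials $\prod_{k\ne l}(s+k)$ span those of degree less than $N$, so $[B_1\cdots B_N]$ has rank $r$. If $r=1$, append to $\xi$ one component of $\zeta_1$. The augmented plant then satisfies (A1)–(A3). The filter does not depend on $\tau$, but its state must be measured and the channel must carry all the $\tilde u_l$.

### 3.3 Main result

**Proposition 1.** *Let (A1)–(A3) hold. For every $\tau>0$ and every $\alpha\in(0,\alpha^*)$, the pair $(A,B)$ is stabilizable with rate $\alpha$ by memoryless feedback under the delay $\tau$. More precisely, there are a globally Lipschitz homogeneous map $z$ and numbers $M\ge1$, $\varepsilon_0>0$ with the following property. As long as $|w(t)|\le\varepsilon_0\|x_t\|+\bar w$, with $\bar w\ge0$ constant, every solution of (1) satisfies*
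$$|x(t)|\le M\big(e^{-\alpha t}\|\varphi\|+\bar w\big).\tag{4}$$

The same feedback serves for the quantized system.

**Proposition 2.** *With the assumptions and notation of Proposition 1, there are positive numbers $\delta^*,R^*,C^*$ such that, if*
$$\delta\le\delta^*,\qquad 0<R<R^*,\qquad u_0\ge C^*R,\qquad C^*u_j\le R,$$
*then every solution of (3) with $\|\varphi\|\le R$ exists for all $t\ge0$ and satisfies*
$$|x(t)|\le Me^{-\alpha t}\|\varphi\|+C^*u_j.$$
*Without the quantizer the estimate holds with $u_j=0$. If the plant is linear, one can take $R^*=\infty$.*

For a linear plant and fixed $\delta\le\delta^*$, a ball of radius $\varepsilon$ is therefore reached with a number of levels, and in a time, of order $1+\log(R/\varepsilon)$.

The next statement shows that two features of Proposition 1 cannot be removed: the lack of differentiability at the origin and, for homogeneous feedback, the condition $d\ge2$. Its proof, in Appendix B, uses classical arguments.

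**Proposition 3.**

*(i) Let $A$ have an eigenvalue with positive real part. There is $\tau^*$ such that, for $\tau\ge\tau^*$, no locally Lipschitz $z$ which vanishes and is differentiable at $0$ makes the origin of (1), with $w=0$, locally exponentially stable.*

*(ii) If $a\tau\ge7$, no homogeneous $z$ makes the scalar system $\dot x(t)=ax(t)+z(x(t-\tau))$ exponentially stable.*

### 3.4 Example 1

Take two uncoupled plants $\dot x_i=ax_i+u_i(t-\tau)$, $i=1,2$, with $a>0$ and $\tau$ large. By Proposition 3, neither is exponentially stabilizable by a homogeneous feedback of its own state, and the pair is not exponentially stabilizable by a smooth feedback. By Proposition 1, a Lipschitz homogeneous feedback which couples the two plants stabilizes both at any prescribed rate.

### 3.5 Example 2

Consider a smooth, frictionless, fully actuated mechanical system with $d\ge2$ degrees of freedom, at a nondegenerate maximum of its potential. Instances are the upright spherical pendulum and the upright double pendulum with two motors.

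In normal coordinates, and after an invertible change of input, the linearization is $\ddot q_i=a_i^2q_i+u_i(t-\tau)$ with $a_i>0$. The variables $\xi_i=\dot q_i+a_iq_i$ obey $\dot\xi_i=a_i\xi_i+u_i(t-\tau)$. Hence (A1)–(A3) hold with $\alpha^*=\min a_i$. By Proposition 2, for every delay, the equilibrium is locally exponentially stabilized by a Lipschitz function of the positions and velocities. Such systems have no critical delay.

## 4 Proof of Propositions 1 and 2

Most of the proof concerns the system with unit delay
$$\dot p(t)=v_0(t-1),\qquad\dot y_i(t)=-\mu_iy_i(t)+v_i(t-1),\quad i=1,\dots,d-1,\tag{5}$$
where $\mu_i\ge0$ and $v(t)$ stands for $v(p(t),y(t))$. Given $\gamma>0$, we construct a globally Lipschitz homogeneous $v$ such that
$$\text{every solution of (5) is }O(e^{-\gamma t})\text{ as }t\to\infty.\tag{6}$$
We distinguish solutions according to whether $\min_iy_i$ ever stays negative for seven units of time. If it does not, a small-gain estimate applies (Subsection 4.3). If it does, the solution enters a cycle, each turn of which contracts the state (Subsections 4.4 and 4.5). Subsection 4.6 reduces the propositions to (6).

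### 4.1 The feedback

Let $\mu=\max\mu_i$ and define, in this order,
$$K=e^\mu,\qquad\Lambda=3e^{4\mu},\qquad C=2Ke^{36K},\qquad H=18d+2,$$
$$c=\min\Big\{\frac{e^{-11\mu}}{44KC},\frac{e^{-\gamma H-7\mu}}{18H}\Big\},\qquad\nu=7ce^{7\mu},\qquad T=17+\frac1c,$$
$$\eta=\min\Big\{c,\frac{e^{-\gamma T}}C\Big\},\qquad\omega=\eta^2.$$
These choices give $\omega\le\eta\le c\le\frac12$ and
$$(H+7)\nu\le\tfrac12,\quad(4c+2\nu)H\le e^{-\gamma H},\quad162ce^{9\mu}\le1,\quad(2\Lambda+4)\eta\le1.\tag{7}$$
Put
$$E_i(t)=\int_0^te^{-\mu_is}ds,\qquad\theta_i=c\int_0^1e^{\mu_is}ds,\qquad m=\min_iy_i.$$

Let $\beta_i$ be continuous, nonincreasing and piecewise affine, with
$$\beta_i=c\text{ on }(-\infty,-\theta_i-\omega],\qquad\beta_i=\omega\text{ on }[-\theta_i,\Lambda\omega],\qquad\beta_i=0\text{ on }[2\Lambda\omega,\infty).$$
Let $\sigma:[0,3]\to[0,\infty)$ be Lipschitz, with
$$\sigma(0)=0,\qquad\int_0^\eta\sigma=1+\eta,\qquad\sigma=0\text{ on }[\eta,2],\qquad\sigma(s)=s-2\text{ on }[2,3].$$
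For $p>0$ define
$$\kappa(p,y)=\max\{s\in[0,3]:\ y_i^+\ge\omega E_i(s)p\text{ for all }i\}.$$
The feedback is
$$\begin{aligned}v_0&=(m^--p^+)^+-\sigma(\kappa)\,p^+,\\ v_i&=\beta_i(y_i/p)\,p^+-Kp^--K(y_i-p^+)^+,\end{aligned}\tag{8}$$
where the two products with $p^+$ are zero for $p\le0$.

This map is homogeneous. For $p>0$, each of the two products has the form $pG(y/p)$, where $G$ is bounded and Lipschitz and $\partial G/\partial r_i$ vanishes for large $|r_i|$. Their partial derivatives are therefore bounded, and they tend to zero with $p$. Hence $v$ is globally Lipschitz.

**Remark 2.** In the intended cycle, $p$ is positive and constant while the $y_i$ rise towards zero. One delay before $y_i$ gets there, its command is lowered from $cp$ to $\omega p$. The last variable to cross zero then moves at a tiny but known speed, and $\kappa$ reads off the time elapsed since the crossing. This times a pulse which takes $p$ to $-\eta p$ while the $y_i$ are still negligible. The negative value of $p$ starts the next turn. All the large gains in (8) push downwards, and the only loop which pushes upwards has gain $c$.

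### 4.2 Elementary properties

From (8) we read:

- $v_0\le m^-$. If $m\le0$ or $p\le0$, then $v_0=(m^--p^+)^+\ge0$. If $m\ge0$, then $v_0\le0$.
- $v_i\le cp^+$. If $y_i\ge-\theta_ip^+$, then $v_i\le\omega p^+$. If $p>0$ and $y_i\le p$, then $v_i=\beta_i(y_i/p)p\ge0$.

Variation of constants gives, for $0\le s\le t$,
$$y_i^+(t)\le y_i^+(s)+\int_{s-1}^{t-1}v_i^+,\tag{9}$$
$$y_i^-(s)\le e^{\mu(t-s)}\Big(y_i^-(t)+\int_{s-1}^{t-1}v_i^+\Big).\tag{10}$$
All time intervals in the following lemmas lie in $[0,\infty)$.

**Lemma 1.** *If a Lipschitz function $h$ is nonincreasing on $[t-1,t]$ and $\dot h(s)\le-h(s-1)$ on $[t,t+1]$, then $h(t+1)\le0$.*

**Proof.** We have $h(t+1)\le h(t)-\int_{t-1}^th\le0$. ∎

**Lemma 2.** *Let $X$ be Lipschitz and nondecreasing on $[s,t]$, with $X\ge p^+$ there. Then $y_i\le X$ on $[s+4,t]$ for all $i$.*

**Proof.** Put $h=y_i-X$, and let $r\in[s+2,t]$ be such that $h(r)>0$. By (9),
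$$y_i(r-1)>X(r)/2\ge2\Lambda\omega\,p^+(r-1).$$
So the first term of $v_i$ vanishes at time $r-1$, and $\dot h(r)\le-h^+(r-1)$. Thus $h^+$ is nonincreasing on $[s+2,t]$. If $h(s+4)$ were positive, $h$ would be positive on $[s+2,s+4]$, contradicting Lemma 1 at time $s+3$. ∎

**Lemma 3.** *Let $0\le\ell\le3$ and $y_i(t-\ell)\ge0$. Suppose that $p\ge P>0$ and $y_i\le p$ on $[t-\ell-2,t-1]$. Then $y_i(t)\ge\omega E_i(\ell)P$.*

**Proof.** The function $e^{\mu_is}y_i(s)$ is nondecreasing on $[t-\ell-1,t]$. If $y_i>\Lambda\omega p$ somewhere in $[t-\ell-1,t-1]$, then $y_i(t)\ge e^{-4\mu}\Lambda\omega P=3\omega P$, which suffices. Otherwise $v_i\ge\omega P$ on that interval, and we integrate (5) over $[t-\ell,t]$. ∎

**Lemma 4.** *If $m<0$ on $[s,s+5]$, then $p(s+6)>0$. Moreover, $m$ cannot be negative on a half-line.*

**Proof.** The function $p$ is nondecreasing on $[s+1,s+6]$. Suppose $p(s+6)\le0$. On that interval we then have $v_0=m^-$ and $v_i\le-Kp^-$. Choose $i$ with $y_i(s+2)<0$. This variable stays negative, and for $t\in[s+3,s+4]$,
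$$m^-(t)\ge-y_i(t)\ge\int_{t-2}^{t-1}p^-\ge-p(t).$$
Lemma 1 with $h=-p$ gives $p(s+5)\ge0$. Since $\dot p(t)=m^-(t-1)>0$ on $[s+5,s+6]$, we obtain a contradiction.

Suppose now that $m<0$ on $[s,\infty)$. From time $s+6$ on, $p\ge P:=p(s+6)>0$, and $y_i\le p$ by Lemma 2. So $v_i\ge0$, with $v_i\ge\omega P$ whenever $y_i\le0$. Every $y_i$ then becomes and remains positive, a contradiction. ∎

We call $t_0\ge7$ a *firing time* if $m<0$ on $[t_0-7,t_0)$ and $m(t_0)=0$.

### 4.3 Solutions without firing times

Consider a solution with no firing time. By Lemma 4, every interval $[t,t+7]$, $t\ge0$, contains a point where $m\ge0$.

Fix $t\ge2$ and put $X=X(t)=\max_{[t-2,t]}p^+$. Choose $s\in[t+H,t+H+7]$ with $m(s)\ge0$, and let $X^*=\max_{[t-2,s]}p^+$. Applying (10) between any point and the next point where $m\ge0$, we get $m^-\le\nu X^*$ on $[t-1,s]$. Since $v_0\le m^-$, it follows that $X^*\le X+(H+7)\nu X^*$. By (7),
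$$p^+\le2X,\qquad m^-\le2\nu X\qquad\text{on }[t-1,t+H].\tag{11}$$

Put $b=2cHX$. We claim that $p\le2b$ at some point of $J=[t,t+H-2]$. Suppose instead that $p>2b$ on $J$.

By (9) and (11), once $y_i\le b$ at a point of $J$, we have $y_i\le2b<p$ on the rest of $J$. The first such points, at most one for each $i$, cut $J$ into at most $d$ intervals. Since $J$ has length $18d$, it contains an interval $(a,a+18)$ on which each index is of one of two kinds:

- either $y_i>b\ge3\omega p$ throughout;
- or $y_i<p$, and hence $v_i\ge0$, throughout.

Choose $r\in[a+3,a+10]$ with $m(r)\ge0$. Variables of both kinds remain nonnegative on $[r,r+7]$, so $p$ is nonincreasing on $[r+1,r+8]$.

Let $r'\in[r+6,r+7]$. For indices of the second kind, Lemma 3 with $\ell=3$ and $P=p(r')$ gives $y_i(r')\ge\omega E_i(3)p(r')$. For the first kind this inequality is immediate. Hence $\kappa=3$ and $v_0=-p$ on $[r+6,r+7]$. Lemma 1 gives $p(r+8)\le0$. As $r+8\in J$, this contradiction proves the claim.

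From the claim, (11) and (7),
$$X(t+H)\le2b+2\nu HX=(4c+2\nu)HX\le e^{-\gamma H}X(t).$$
Together with (11), this shows that $p^+$ and $m^-$ are $O(e^{-\gamma t})$. So is $y_i^+$, because Lemma 2 gives $y_i(t)\le\max_{[t-4,t]}p^+$.

Finally, $|v_0|\le m^-+(\max\sigma)p^+$, so $p$ converges at the same rate to some $p_\infty\le0$. Since $y_i\to0$ and $v_i\to Kp_\infty$, equation (5) forces $p_\infty=0$. This proves (6) for solutions without firing times.

### 4.4 From one firing time to the next

Consider a firing time, and translate time so that it is $0$.

*The channel before the pulse.* Since $v_0\ge0$ on $[-7,0]$, $p$ is nondecreasing on $[-6,1]$. By (10), $m^-\le\nu p^+(0)$ on $[-5,0]$. Thus $p(0)>0$, and by homogeneity we may assume $p(0)=1$.

On $[-4,0]$ we now have $p\ge1-4\nu\ge m^-$, and so $v_0=0$. Therefore $p=1$ on $[-3,1]$. By Lemma 2, $y_i\le1$ on $[-2,1]$. Hence $v_i=\beta_i(y_i)\in[0,c]$ on $[-2,1]$, and $e^{\mu_it}y_i(t)$ is nondecreasing on $[-1,2]$. Since $y_i(0)\ge0$, the definition of $\theta_i$ gives
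$$y_i\ge-\theta_i\text{ on }[-1,0],\qquad y_i\ge0\text{ on }[0,2].\tag{12}$$

*The pulse.* Lemma 3 gives $y_i(t)\ge\omega E_i(t)$ on $[0,2]$ for every $i$. For at least one index, $y_i(0)=0$. For that index $-\theta_i\le y_i\le0$ on $[-1,0]$, so $v_i=\omega$ there, and $y_i(t)=\omega E_i(t)$ on $[0,1]$. Consequently
$$\kappa(t)=t,\qquad p(1+t)=1-\int_0^t\sigma,\qquad t\in[0,1].$$
In particular $-\eta\le p\le1$ on $[1,2]$, and $p=-\eta$ on $[1+\eta,2]$.

On $[1,1+\eta]$ we have $\kappa\ge1$ wherever $p>0$, so $-1\le v_0\le0$. On $[1+\eta,2]$ we have $v_0=0$. Using also (12), we obtain
$$-2\eta\le p\le-\eta\text{ on }[2,3],\qquad v_i\le\omega\text{ on }[-1,2].\tag{13}$$
On $[2,3]$ we have $v_i=-K(p^-+y_i^+)$, and $y_i^+\ge y_i^+(3)-\omega$ by (9). Hence, for every $i$,
$$y_i(4)\le y_i^+(3)-\int_2^3(p^-+y_i^+)\le\omega-\eta\le-\eta/2.\tag{14}$$

*The next firing time.* Let $t_1$ be the first zero of $m$ after time $4$. It exists by Lemma 4.

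At every point of $[2,t_1]$, either $p\le0$ or $m\le0$. This is clear outside $(3,4)$. If $t\in(3,4)$ and $m(t)>0$, then (10) and (13) give $m^-\le e^{2\mu}\omega$ on $[2,t]$, whence $p(t)\le-\eta+e^{2\mu}\omega\le0$. Therefore
$$v_0=(m^--p^+)^+\text{ on }[2,t_1],\qquad p^+\text{ is nondecreasing on }[2,t_1].\tag{15}$$

Put $P_1=p^+(t_1)$ and suppose $t_1<11$. By (10),
$$m^-\le Y:=e^{9\mu}(\omega+9cP_1)\quad\text{on }[2,t_1].$$
Hence $P_1\le9Y$. By (7) this gives $Y\le2e^{9\mu}\omega<\eta/2$, contradicting (14). So $t_1\ge11$, and $t_1$ is a firing time. In particular $P_1=p(t_1)>0$.

We claim that
$$y_i(t_1)\le(2\Lambda+1)\omega\,p(t_1)\qquad\text{for all }i.\tag{16}$$
We may suppose $y_i(t_1)>2\Lambda\omega P_1$. Let $s\in(4,t_1)$ be the last time at which $y_i=2\Lambda\omega P_1$, and let $r\in[s,t_1]$. We have $y_i(r)>0$, and $v_i\le cp^+(r-1)$ on $[r-2,r-1]$. Thus $y_i(r-1)\ge-\theta_ip^+(r-1)$, which gives $v_i(r-1)\le\omega P_1$. If $r\ge s+1$, then $y_i(r-1)\ge2\Lambda\omega p^+(r-1)$, which gives $v_i(r-1)\le0$. Now (9) proves (16).

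A solution with one firing time thus has an infinite sequence of them, and all but possibly the first satisfy (16).

### 4.5 Contraction

Keep the notation of Subsection 4.4, and assume that (16) also holds at time $0$. Let $N(t)=\max\{|p(t)|,|y_1(t)|,\dots,|y_{d-1}(t)|\}$.

By (9), (13) and (7), $y_i^+\le(2\Lambda+4)\omega\le\eta$ on $[0,3]$. So $v_i\ge-2K\eta$ on $[1,2]$. It follows that $N\le1$ on $[0,2]$ and $N\le2K\eta$ on $[2,3]$. By (8) and (15), each component of $v$ is bounded by $3KN$ on $[2,t_1]$. Gronwall's inequality gives
$$N\le C\eta\qquad\text{on }[2,\min\{15,t_1\}].\tag{17}$$
Then (10) and (14) give, for every $i$,
$$y_i^-\ge\tfrac12e^{-11\mu}\eta-11cC\eta\ge\tfrac14e^{-11\mu}\eta\qquad\text{on }[4,\min\{15,t_1\}].\tag{18}$$
In particular $t_1>15$.

By Lemma 4, $p(10)>0$. By Lemma 2 and (15), $y_i\le p$, and so $v_i\ge0$, on $[10,t_1]$. Hence $m^-$ and $h=m^--p$ are nonincreasing on $[11,t_1]$. Also $\dot h(t)\le-h(t-1)$ on $[12,13]$ by (15). Lemma 1 gives $h\le0$ on $[13,t_1]$. Therefore
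$$N=p=P_1\le C\eta\qquad\text{on }[14,t_1].\tag{19}$$

It remains to show that $t_1\le T$. Suppose $t_1>T$ and put $r_i=y_i/P_1$. On $[15,t_1]$,
$$\dot r_i(t)=-\mu_ir_i(t)+\beta_i(r_i(t-1)).$$
On $[14,15]$, (18) and (19) give
$$-1\le r_i\le-\frac{e^{-11\mu}}{4C}<-2Kc\le-\theta_i-\omega.$$
So $r_i$ increases at speed at least $c$ until it reaches $-\theta_i-\omega$, at a time $s_i\in(15,15+1/c]$. The commands then in the channel all equal $c$, and thus
$$r_i(s_i+1)=e^{-\mu_i}(-\theta_i-\omega)+e^{-\mu_i}\theta_i=-\omega e^{-\mu_i}.$$
Since $\beta_i(r_i)\ge\omega$ on $[s_i,s_i+1]$, we get $r_i(s_i+2)\ge0$, and $r_i$ stays nonnegative up to $t_1$. This holds for every $i$, so $m(T)\ge0$, a contradiction.

We have shown that
$$t_1\le T,\qquad N\le p(0)\text{ on }[0,t_1],\qquad p(t_1)\le C\eta\,p(0)\le e^{-\gamma T}p(0).$$
Iterating along the sequence of firing times completes the proof of (6).

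### 4.6 Return to the original plant

*Proof of Proposition 1.* Fix $\alpha<\alpha_1<\alpha_2<\alpha_3<\alpha^*$. Let $D=\operatorname{diag}(a_0,\dots,a_{d-1})$ list the eigenvalues of $A_0$ in nonincreasing order. Take $\mu_i=\tau(a_0-a_i)$ and $\gamma>\max\{0,\tau(a_0+\alpha_3)\}$. Let $v$ be given by (8), and put $z_D=\tau^{-1}e^{a_0\tau}v$.

By homogeneity, the substitution $(p,y)(t)=e^{-a_0\tau t}\xi(\tau t)$ turns
$$\dot\xi(t)=D\xi(t)+z_D(\xi(t-\tau))\tag{20}$$
into (5). Every solution of (20) is therefore $O(e^{-\alpha_3t})$. By Lemma 5 of Appendix A, (20) is exponentially stable with rate $\alpha_2$. By Lemma 6, it remains so with rate $\alpha_1$ when $D$ is replaced by any sufficiently close matrix.

Rescaling a Jordan basis shows that $A_0$ is similar to matrices arbitrarily close to $D$. After multiplying $L$ on the left by an invertible matrix, we may thus assume that $A_0$ itself is sufficiently close to $D$. Let $Q$ be a right inverse of $LB$, and define
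$$z(x)=Qz_D(Lx).$$
For $w=0$, the variable $\xi=Lx$ satisfies (20) with $A_0$ in place of $D$. The component of $x$ in $\ker L$ obeys a linear equation with spectral abscissa $-\alpha^*<-\alpha_1$, forced by terms of order $\|\xi_t\|$. So (1) is exponentially stable with rate $\alpha_1$. Lemma 6 now yields (4). ∎

*Proof of Proposition 2.* Let $\ell$ be a Lipschitz constant of $z$, and put
$$C^*=\max\{\ell(M+2),\,M\sqrt{n_u}\,(|B|+1)\}.$$
As long as $\|x_t\|\le(M+2)R$, the argument $z=z(x(t-\tau))$ of the quantizer is in its range. Then (3) has the form (1) with
$$w=f(x)-Ax+(g(x)-B)z+g(x)(\Psi(z)-z).$$
By (2), if $R^*$ and $\delta^*$ are small,
$$|w|\le\varepsilon_0\|x_t\|+\sqrt{n_u}\,(|B|+1)u_j.$$
For a linear plant only the last term of $w$ is present, and $R$ need not be small. Now (4) gives the stated estimate. In particular $|x|\le(M+1)R$, so the bound $(M+2)R$ is never reached. ∎

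**Remark 3.** The feedback (8) is explicit, but its constants were chosen to shorten the proof. Its Lipschitz constant is at least of order $1/\eta$, which grows at least doubly exponentially with $\gamma$. Proposition 1 should be read as a statement about what memoryless feedback can achieve, not as a tuning rule.

## 5 Conclusion

Exponential instability does not by itself bound the delay tolerated by continuous, time-invariant, memoryless feedback. Under (A1)–(A3), every known constant delay is admissible, and the resulting stability is global, exponential and robust to dense quantization. We have not settled the case of non-real unstable eigenvalues, nor that of plants without two independently actuated real modes containing all the unstable ones, when no filter is allowed. It would also be interesting to know whether the construction can be adapted to a quantizer of prescribed density.

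## A Technical lemmas

Both lemmas are standard in nature. They concern (1) with $z$ globally Lipschitz and homogeneous. Exponential stability with rate $\alpha$ means that $\|x_t\|\le Me^{-\alpha t}\|x_0\|$ for some $M$ when $w=0$.

**Lemma 5.** *If every solution with $w=0$ is $O(e^{-\alpha't})$, then the system is exponentially stable with any rate $\alpha\in(0,\alpha')$.*

**Proof.** By the Arzelà-Ascoli theorem, the set $\{x_\tau:\|x_0\|\le1\}$ has compact closure. For each $\psi$ in this closure there is $t\ge0$ such that the solution issued from $\psi$ satisfies $\|x_t\|<e^{-\alpha(t+\tau)}$. The inequality persists in a neighbourhood of $\psi$.

A finite covering and homogeneity provide $T_0$ such that every solution satisfies $\|x_t\|\le e^{-\alpha t}\|x_0\|$ for some $t\in[\tau,T_0]$. Iterate this inequality, and use Gronwall's inequality at intermediate times. ∎

**Lemma 6.** *If the system is exponentially stable with rate $\alpha'$, and $0<\alpha<\alpha'$, then there are $\varepsilon_0$ and $M$ such that (4) holds as long as $|w(t)|\le\varepsilon_0\|x_t\|+\bar w$.*

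**Proof.** Choose $T_0$ such that the unperturbed solutions satisfy $\|x_{T_0}\|\le\frac12e^{-\alpha T_0}\|x_0\|$. Gronwall's inequality gives a constant $C_0$, independent of $\varepsilon_0\le1$, with two properties on $[t,t+T_0]$. The perturbed solution is bounded by $C_0(\|x_t\|+\bar w)$. It also differs from the unperturbed solution issued from $x_t$ by at most $C_0(\varepsilon_0\|x_t\|+\bar w)$.

If $C_0\varepsilon_0\le\frac12e^{-\alpha T_0}$, then
$$\|x_{t+T_0}\|\le e^{-\alpha T_0}\|x_t\|+C_0\bar w,$$
and iteration gives (4). ∎

## B Proof of Proposition 3

**(i)** We use a Gauss-Lucas argument for entire functions (cf. [10]). Let
$$\chi(s)=\sum_{l=0}^rq_l(s)e^{-l\tau s},$$
where $r\ge1$, the $q_l$ are real polynomials, and $\deg q_0=n>\deg q_l$ for $l\ge1$. We first show that if $\chi$ has no zero in $\operatorname{Re}s>0$, then neither has $\chi'+r\tau\chi$.

Put $G(s)=e^{r\tau s}\chi(s)$ and fix $b>0$. The function $S(s)=e^{r\tau s}G(b-s)/G(b+s)$ is analytic and bounded for $\operatorname{Re}s\ge0$, and has modulus one on the imaginary axis. Hence $|S|\le1$. Differentiating $\log|S|$ across the axis gives $\operatorname{Re}(G'/G)\ge r\tau/2$ on the line $\operatorname{Re}s=b$. So $G'$ does not vanish there, as asserted.

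Now let $z$ be locally exponentially stabilizing, with derivative $F$ at $0$. Rescaled small solutions converge on bounded intervals to solutions of the linearized equation, which is therefore exponentially stable. Thus $\chi(s)=\det(sI-A-BFe^{-\tau s})$ is as above, with $r=n$ and $q_0(s)=\det(sI-A)$.

The operator $\frac d{ds}+r\tau$ preserves the form of $\chi$ and replaces $q_r$ by $q_r'$. Apply it $n$ times for each of $r=n,n-1,\dots,1$. We find that the polynomial
$$\prod_{r=1}^n\Big(1+\frac1{r\tau}\frac d{ds}\Big)^nq_0$$
has no zero in $\operatorname{Re}s>0$. This polynomial does not depend on $F$, and it tends to $q_0$ as $\tau\to\infty$. Since $q_0$ has such a zero, this is impossible for large $\tau$.

**(ii)** The function $p(t)=e^{-a\tau t}x(\tau t)$ satisfies $\dot p(t)=-kp(t-1)$, where $k$ takes one of two values according to the sign of $p(t-1)$. It suffices to find a solution which is not $o(e^{-7t})$. If one of the two values is at most $1/e$, there is a solution $\pm e^{\lambda t}$ with $\lambda\ge-1$. So assume that both exceed $1/e$.

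Take $p(t)=t$ on $[-1,0]$. After each zero $t'\ge0$, the function $\psi(s)=|p(t'+s)|$ increases on $[0,1]$ to a value $P>0$. It then decreases until its next zero $1+\theta\le\infty$. If $\theta<\infty$, the following maximum of $|p|$ is $P'=k\int_\theta^{1+\theta}\psi$.

If $\theta\le1$, then $\psi$ is concave on $[1,1+\theta]$ and $P=k\int_0^\theta\psi\le k\theta P$. So $P'\ge k\theta P/2\ge P/2$.

If $\theta>1$, concavity on $[1,2]$ gives $\psi(3/2)\ge P/2$. As in [7], for $3/2\le r\le\theta$,
$$\psi(r+\tfrac12)\ge k\int_{r-1/2}^r\psi\ge\frac{\psi(r)}{2e}.$$
Hence $\psi(r)\ge\frac P2(2e)^{-2r}$ for $1\le r\le\theta$, which settles the case $\theta=\infty$. For finite $\theta$, the bound $|\dot\psi|\le kP$ on $[1,1+\theta]$ gives
$$P'\ge\frac{\psi(\theta)^2}{2P}\ge\frac P8(2e)^{-4\theta}.$$
Thus $P'\ge e^{-7(1+\theta)}P$ whenever $\theta$ is finite, and $p$ is not $o(e^{-7t})$. ∎
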